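# fork-audit: Certifying Agent Changes from Faulty Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

A change to an AI agent can be assessed by restoring saved sandbox states and rerunning the episodes that its logs leave open. Zhao et al. (2026) prove that such reruns certify nothing once restoration error can cover the safety margin. We ask whether restores can check themselves, since a restored sandbox can be saved and restored again. Suppose each restore shifts the harm probability by at most $\tau$, except with probability $\gamma$, when the shift is arbitrary. For $\gamma<1/2$, we prove that *the smallest certifiable margin is exactly $(1-\gamma)\tau/(1-2\gamma)$*. Sporadic faults alone therefore impose no floor. At $\tau=0$, guarding against them multiplies the optimal number of reruns by $\Theta((1-2\gamma)^{-2})$. Harm can also be estimated to any accuracy while such faults are occurring. If saved sandboxes are never themselves run, the cost of estimation passes from polynomial to at least exponential at $\gamma=1/4$. Running them keeps it quasi-polynomial up to $\gamma=1/2$, where both tasks become impossible.

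## 1 Introduction

A deployer who adds a retry gate to a coding agent cannot read its effect from old logs, because those logs contain no refusals. The agent-risk framework (Zhao et al., 2026) supplies the missing evidence by restoring a snapshot at the first refusal and running the continuation. This evidence depends on the restore. If one restore in ten silently loses a tool, the reruns can understate harm by a tenth, however many there are.

**Current Gaps.** Zhao et al. (2026, Section 3.4) make this limit exact. Let $m$ be the mass of open episodes and $\zeta$ the gap between true harm and the ceiling. If restoration may err by $\zeta/m$ in total variation, no valid test has power above its size. Their procedures use each restored sandbox only by running it. But a restored sandbox is itself a state that can be saved, and its own restores reveal something about it. Those restores are equally unreliable, so it is unclear whether the regress ever yields a guarantee.

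Our test, fork-audit, shows that it does. We make three contributions (Table 1):

- **An Observable Bound on Bias (Section 3.1):** The gap between live and restored harm is bounded by how much rerun rates vary along a chain of restores.
- **The Certification Threshold and Budget (Sections 3.2 and 3.3):** We find the exact threshold on the margin. For sporadic faults, we find the optimal budget up to a universal constant.
- **Estimation under Active Faults (Section 3.4):** We remove the bias at every fault rate below $1/2$ and locate a sharp transition at $1/4$.

| Task | Fault rate | Reruns at small margin or accuracy $\varepsilon$ |
|---|---|---|
| Certify without forks | $\gamma>0$ | Impossible |
| Certify | $\gamma<1/2$ | $\Theta\big(p(1-p)\log(1/\alpha)/((1-2\gamma)\varepsilon)^2\big)$ |
| Estimate, cold | $\gamma<1/4$ | $O(\varepsilon^{-2-\kappa})$, with $\kappa\to0$ as $\gamma\to0$ |
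| Estimate, cold | $1/4<\gamma<1/2$ | At least $\exp(\Omega(1/\varepsilon))$ |
| Estimate | $1/4<\gamma<1/2$ | Between $\widetilde\Omega(\varepsilon^{-4})$ and $\exp(O(\log^2(1/\varepsilon)))$ |
| Either | $\gamma\ge1/2$ | Impossible |

*Table 1: What forks establish when $\tau=0$. Here $p$ is the harm rate of open episodes, and both error levels equal $\alpha\le1/4$. A cold procedure never runs a sandbox that it has saved.*

## 2 Problem Formulation

### 2.1 One Snapshot and Its Descendants

A *state* $x$, from a countable set, comprises the sandbox, the agent's context, and anything hidden from the evaluator. Let $f(x)$ be the probability of harm when the changed system continues from $x$. Let $\mu$ be the law of the live state at the first deviation of an open episode.

The change has risk $q_0+m\,\mu f$, where $q_0$ is the harmful mass that the log resolves and $\mu f=\sum_x\mu(x)f(x)$. As in the budget results of Zhao et al., $q_0$ and $m$ are known. The unknown is $\mu f$.

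Restoring a snapshot of $x$ produces a sandbox in state $y\sim R(x,\cdot)$. A *world* is a triple $(\mu,f,R)$. A *procedure* adaptively performs four operations:

1. Take a fresh logged snapshot, whose state is an independent draw from $\mu$.
2. Restore any snapshot it holds.
3. Save a restored sandbox that has not yet run. We call this a *fork*.
4. Execute a restored sandbox $y$, at most once, and observe a harm bit with mean $f(y)$.

The states form a forest, with logged snapshots as roots at depth 0. Roots cannot be executed. The procedure observes only harm bits. It is *cold* if it never executes a sandbox that it has saved, as when saving shuts the sandbox down.

Restoring $x$ and executing the result gives a bit with mean
$$g(x)=Rf(x)=\sum_yR(x,y)f(y).$$
We call $g(x)$ the *rerun rate*. Ordinary reruns measure $\mu g$.

> **Example (invented numbers).** The ceiling on open episodes is 0.19, and reruns show harm 0.18. Perhaps restores are exact and the change is safe. Or perhaps live harm is 0.20, and one restore in ten has a dead tool and does no harm. Reruns cannot separate these worlds. Forks can, because most restores of a dead sandbox are also dead. A subtler world could hide the discrepancy several forks deeper.

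### 2.2 Writing Down the Fault Model

**(F) Mostly faithful restoration.** Restores and executions use independent randomness. For declared $\gamma,\tau\in[0,1)$ and every state $x$,
$$R\big(x,\{y:|f(y)-f(x)|\le\tau\}\big)\ge1-\gamma .$$

We call $\tau$ the *systematic tolerance* and $\gamma$ the *fault rate*. A faithful restore need not reproduce the state. A faulty restore can produce any state, chosen with knowledge of the procedure. Since a state can encode its history, faults can depend on depth and on earlier faults in the same chain.

A world is *exact* if every restore preserves $f$. For $\gamma<1/2$, write
$$\delta=1-2\gamma,\qquad \rho=\frac{\gamma}{1-\gamma},\qquad \lambda=\frac1{2(1-\gamma)},\qquad M=\frac{(1-\gamma)\tau}{1-2\gamma}.$$
Set $M=\infty$ for $\gamma\ge1/2$.

### 2.3 Certifying and Estimating

We use the certification criterion of Zhao et al. Fix a rate $p$, a margin $0<\varepsilon<\min\{p,1-p\}$, and error levels $\alpha,\beta>0$ with $\alpha+\beta<1$. Our $\varepsilon$ is their $\zeta/m$.

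A procedure is *valid* if it certifies with probability at most $\alpha$ in every world satisfying (F) with $\mu f>p+\varepsilon$. It is *powerful* if it certifies with probability at least $1-\beta$ in every exact world with $\mu f=p$. Its *cost* is its largest expected number of executions over those exact worlds.

Such a procedure may decline a safe change when it notices faults. We therefore also study *estimation*: returning $\mu f$ within $\varepsilon$, with probability at least $2/3$, in every world satisfying (F).

## 3 Evidence Design for Faulty Restores

### 3.1 Hidden Bias: Can Forks Reveal It?

Start at $X_0=x$ and obtain $X_1,X_2,\dots$ by repeatedly restoring and saving. Define
$$V_j(x)=\mathbb E\,|g(X_j)-g(x)| .$$
This quantity involves only rerun rates, so it is observable.

**Fork inequality, informal; exact: Lemma A.1.** For $\tau=0$ and $\gamma<1/2$,
$$\underbrace{|f(x)-g(x)|}_{\text{hidden bias}}\ \le\ \sum_{j\ge0}\lambda^{j+1}\underbrace{V_j(x)}_{\text{visible variation}},\qquad \sum_{j\ge0}\lambda^{j+1}=\frac1{1-2\gamma}.\tag{1}$$

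To hide a discrepancy, the faulty minority of restores must offset the faithful majority. This multiplies the mean absolute discrepancy by at least $2(1-\gamma)>1$. Harm probabilities are bounded, so the concealment must fail at some depth.

### 3.2 The Threshold: Which Margins Can Be Certified?

**Certification threshold, informal; exact: Proposition B.2.** A valid and powerful procedure exists if $\varepsilon>M$, and none exists if $\varepsilon<M$. Even at $\tau=0$, a fixed positive fault rate requires forks of depth $\Omega(\log(1/\varepsilon))$.

At $\gamma=0$ the threshold is $\tau$. This is the barrier of Zhao et al., and forks cannot lower it. At $\tau=0$ and $\gamma<1/2$ the threshold is zero, although a single restore can err by $\gamma$ in total variation.

**For the deployer.** Declare systematic and sporadic restoration error separately. Only the first creates a floor on the margin.

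### 3.3 The Budget: What Does the Audit Cost?

Inequality (1) suggests three steps (parameters: Appendix A.2).

1. *Rerun* fresh logged snapshots and check that the harm rate is near $p$.
2. *Race* further snapshots against their descendants. Fork to a random depth, rerun both snapshots in pairs, and track the difference in harm counts. Stop when the difference returns to zero or *escapes* to a fixed distance.
3. *Certify* if the first check passes and few races escape.

A race escapes with probability at least the absolute difference of the two rerun rates. It therefore detects frequent small discrepancies and rare large ones with the same budget.

**Optimal budget, informal; exact: Proposition B.3.** For $\tau=0$, small $\varepsilon$, and $\alpha=\beta\le1/4$, the least cost is, up to universal constants,
$$\frac1{(1-2\gamma)^2}\cdot\frac{p(1-p)\log(1/\alpha)}{\varepsilon^2}.$$

The second factor is the order of the budget when restores are fully trusted. The lower bound covers all adaptive procedures.

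**For the deployer.** The audit needs no live runs and no additional log fields. The harness must be able to save a restored sandbox.

### 3.4 Active Faults: Can Harm Still Be Estimated?

**Estimation through faults, informal; exact: Proposition C.1.** Let $\tau=0$. For $\gamma<1/4$, a cold procedure needs $O(\varepsilon^{-2-\kappa})$ executions, where $\kappa=O(\sqrt{\gamma\log(1/\gamma)})$ as $\gamma\to0$. For $1/4<\gamma<1/2$, cold procedures need exponentially many. Unrestricted procedures need at most quasi-polynomially many, and at least $\varepsilon^{-4}$ up to logarithmic factors.

Above $1/4$, estimation is thus strictly harder than certification. Rerun rates can then be almost uninformative, and the useful evidence is the correlation between a sandbox's own outcome and the outcomes of its descendants.

**For the deployer.** When faults may be frequent, use a save operation that leaves the sandbox able to run.

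## 4 Related Work

**Imperfect Restoration.** Zhao et al. (2026) supply our setting, the certification criterion, and the barrier without forks. Pakhomov and Nijkamp (2026) check snapshots by comparing digests of restored clones, which covers the digested state. Jiang (2025) compares single and repeated approximate resets, and raises the possibility of using their disagreement to choose among reset methods.

**Contamination and Extrapolation.** Robust tests accept an indistinguishability region caused by contamination (Huber, 1965; Saha and Ramdas, 2026; Vallinayagam et al., 2026). Their observations cannot be sampled again. Adding noise in order to extrapolate it away goes back to Cook and Stefanski (1994), and to Temme et al. (2017) for quantum circuits.

The closest result of that kind is by Wang et al. (2021). They invert a stochastic matrix with diagonal at least $1-\gamma>1/2$ by applying it repeatedly, using about $\varepsilon^{-2-2\log2/\log(1/(2\gamma))}$ samples. Their condition is a special case of (F). Under (F) alone, extrapolation fails: $\mu R^jf$ can be constant for $j\ge1$ and differ from $\mu f$ (Appendix B.1, with $D=1$).

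**Tools We Use.** Recursive correction by unreliable components originates with von Neumann (1956). Our lower-bound worlds are broadcast processes on trees (Evans et al., 2000; for corrupted leaves, Hopkins and Li, 2024). Random-walk stopping for populations of coins appears in Chandrasekaran and Karp (2014) and Lee and Valiant (2021). We also use the latter's decomposition of divergence across coins. Our cold estimator is multilevel Monte Carlo (Giles, 2008), applied recursively as in E et al. (2021).

**What Is New.** To our knowledge, the fork inequality, the threshold $M$, the matching budget bounds, and the transition at $1/4$ are new. For states that can be forked and small $\gamma$, our estimator also has a smaller exponent than the bound of Wang et al., under a weaker assumption.

## 5 Conclusion and Future Directions

Unreliable restores can audit one another as long as most of them are faithful. Sporadic faults then raise the certification budget by a bounded factor, while systematic error sets the floor on the margin. Two estimation questions remain open: the optimal exponent below $\gamma=1/4$, and whether polynomial cost is possible for $1/4\le\gamma<1/2$.

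## Limitations

Assumption (F) needs justification outside the data. It must hold at faulty states too. Otherwise a faulty state could restore exactly as the logged state does, and forks would reveal nothing. A defect shared by every restore of a snapshot, such as an omitted process, counts toward $\tau$.

We assume that enough independent logged snapshots are available, and we measure cost in executions. The constants are large and unoptimized, especially for estimation. We report no experiments.

## Guide to the Appendix

Appendix A analyzes the audit, Appendix B proves the certification results, and Appendix C treats estimation. Throughout, $v=p(1-p)$ and $\mathrm{kl}$ is binary relative entropy. We draw all states and harm bits of the forest in advance, and an execution reveals one bit. The probability of a transcript is then the joint probability of its bits times a factor that depends only on the procedure.

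## A The Audit

### A.1 The Fork Inequality

**Lemma A.1 (Fork inequality).** Assume (F) with $\gamma<1/2$. For every state $x$ and integer $D\ge1$,
$$|f(x)-g(x)|\le 2M+\sum_{j\ge0}\lambda^{j+1}V_j(x),\tag{2}$$
$$|f(x)-g(x)|\le M+\rho^D+\sum_{j<D}(1-\gamma)^{-j-1}V_j(x).\tag{3}$$

*Proof.* Put $d(y)=f(y)-g(x)$. Then $|d|\le1$ and $(R^j|Rd|)(x)=V_j(x)$.

At a state where $d\ge0$, (F) gives
$$R|d|+Rd=2Rd_+\ge2(1-\gamma)(d-\tau).$$
Applying the same argument to $-d$ shows that, everywhere,
$$|d|\le\tau+\lambda|Rd|+\lambda R|d| .$$
Iterate this inequality. Since $\lambda<1$ and $\tau/(1-\lambda)=2M$, we obtain (2).

For (3), write $R=(1-\gamma)R_0+\gamma R_1$ with Markov kernels $R_0,R_1$, where $R_0$ changes $f$ by at most $\tau$. Where $d\ge0$, we have $Rd\ge(1-\gamma)(d-\tau)-\gamma R_1|d|$. By symmetry, everywhere,
$$|d|\le\tau+\frac{|Rd|}{1-\gamma}+\rho R_1|d| .$$
Iterate $D$ times, and use $\tau/(1-\rho)=M$ and $\gamma^jR_1^j\le R^j$. ∎

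### A.2 Races and the Test

A *race* of height $A$ draws independent bits $Y_i,Y_i'$ with means $u,u'$. It stops at the first $t\ge1$ with $\sum_{i\le t}(Y_i-Y'_i)\in\{0,\pm A\}$. It *escapes* if the final sum is nonzero.

**Lemma A.2 (Races).** For an integer $A\ge1$, a race stops almost surely and escapes with probability at least $|u-u'|$. If $u=u'$, it escapes with probability $2u(1-u)/A$ and lasts at most $A$ rounds in expectation.

*Proof.* The walk moves up with probability $u(1-u')$ and down with probability $u'(1-u)$. If both vanish, it stops in the first round. Otherwise it leaves any bounded interval almost surely.

Suppose $u>u'$. By the gambler's ruin formula, the unstopped walk first moves up and never returns to zero with probability
$$u(1-u')\Big(1-\frac{u'(1-u)}{u(1-u')}\Big)=u-u' .$$
On this event the race escapes. The case $u<u'$ is symmetric.

If $u=u'$, let $w=2u(1-u)>0$. The first step is nonzero with probability $w$. From $\pm1$, the walk escapes with probability $1/A$ and lasts $(A-1)/w$ further rounds in expectation. ∎

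**Lemma A.3 (Audit).** Suppose that in every world satisfying (F),
$$|f(x)-g(x)|\le a+\sum_jb_jV_j(x)\quad\text{for all }x,$$
where $0\le a<\varepsilon$, $b_j\ge0$, and $0<B=\sum_jb_j<\infty$. Set $s=\varepsilon-a$, $\omega=s/(2B)$, $L=\log(2/\min\{\alpha,\beta\})$, and
$$n=\lceil32(v+s)L/s^2\rceil,\qquad N=\lceil12L/\omega\rceil,\qquad A=\lceil8v/\omega\rceil .$$
Then a valid and powerful cold procedure has cost at most $n+2NA$.

*Proof.* Check 1 reruns $n$ fresh roots and passes if their mean harm is at most $p+s/4$.

Check 2 makes $N$ independent trials. Each takes a fresh root $X_0$, draws $J$ with $\Pr(J=j)=b_j/B$, and forks to $X_J$. It then races reruns of $X_0$ against reruns of $X_J$ at height $A$. The check passes if at most $N\omega/2$ races escape. The procedure certifies if both checks pass.

On $[p,p+s/2]$ we have $z(1-z)\le v+s$. Hence $\mathrm{kl}(p+s/4,p)$ and $\mathrm{kl}(p+s/4,p+s/2)$ are both at least $s^2/(32(v+s))$.

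*Validity.* If $\mu f>p+\varepsilon$, the hypothesis implies that $\mu g>p+s/2$ or $\mathbb E|g(X_J)-g(X_0)|>\omega$. In the first case, Chernoff's bound shows that Check 1 passes with probability at most $e^{-L}$. In the second, each race escapes with probability above $\omega$. Check 2 then passes with probability at most $e^{-N\omega/8}\le e^{-L}$.

*Power and cost.* In an exact world with $\mu f=p$, we have $g(X_J)=g(X_0)=f(X_0)$. Check 1 fails with probability at most $e^{-L}$. By Lemma A.2 and Jensen's inequality, a race escapes with probability at most $2v/A\le\omega/4$. So Check 2 fails with probability at most $e^{-N\omega/12}\le e^{-L}$. Each race uses at most $2A$ executions in expectation. ∎

## B Proofs: Certification

### B.1 The Threshold

**Lemma B.1 (Flat worlds).** Let $D\le\infty$. If $g=p$ at every state that can occur at a depth less than $D$, then the bits of all non-root nodes of depth at most $D$ are independent Bernoulli$(p)$.

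*Proof.* In a finite set of such nodes, choose a deepest one, $y$. All the others lie outside its subtree. Given the states and bits outside that subtree, the bit of $y$ has mean $g(\text{parent of }y)=p$. Remove $y$ and use induction. ∎

**Proposition B.2 (Certification threshold).** In the setting of Section 2.3:

(i) If $\varepsilon>M$, a valid and powerful cold procedure of finite cost exists.

(ii) If $\varepsilon<M$, no valid procedure is powerful.

(iii) Let $0<\gamma<1/2$ and $\varepsilon<\rho^D\min\{p,1-p\}$. No valid procedure that executes only at depths up to $D$ is powerful, even when $\tau=0$.

*Proof.* (i) Choose $D$ with $M+\rho^D<\varepsilon$, and apply Lemma A.3 to (3).

For (ii) and (iii), we construct an unsafe world to which Lemma B.1 applies. A procedure behaves identically in that world and in the exact world $f\equiv p$. Its power is therefore at most $\alpha<1-\beta$.

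(ii) Let $M'=\min\{M,p,1-p\}>\varepsilon$. The states are the numbers $d=\pm(M'-j\tau)_+$ for $j\ge0$, with $f=p+d$. Every root is $M'$.

Put $d'=\operatorname{sign}(d)(|d|-\tau)_+$. Restoring $d$ gives $-\operatorname{sign}(d)M'$ with probability $|d'|/(|d'|+M')$, and gives $d'$ otherwise. The restored state has mean zero, so $g\equiv p$. The fault probability is at most $\gamma$, because $M'\le M$ implies $(1-\gamma)(M'-\tau)\le\gamma M'$.

(iii) Use states $(t,d)$ with $f=p+d$, and roots $(0,\rho^D\min\{p,1-p\})$. For $t<D$, a restore gives $(t+1,d)$ with probability $1-\gamma$ and $(t+1,-d/\rho)$ otherwise. States with $t=D$ restore to themselves. All values of $f$ lie in $[0,1]$, and $g=p$ whenever $t<D$. ∎

### B.2 The Budget

**Proposition B.3 (Optimal budget).** Let $\tau=0$, $\gamma<1/2$, and $\varepsilon<\delta v/2$. The infimum $C^*$ of the costs of valid and powerful procedures satisfies
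$$\frac{v\,\mathrm{kl}(1-\beta,\alpha)}{8\,\delta^2\varepsilon^2}\ \le\ C^*\ \le\ \frac{900\,v\log(2/\min\{\alpha,\beta\})}{\delta^2\varepsilon^2}.$$

*Proof.* *Upper bound.* Apply Lemma A.3 to (2), with $s=\varepsilon$ and $B=1/\delta$. Then
$$n\le49vL/\varepsilon^2,\qquad N\le25L/(\delta\varepsilon),\qquad A\le17v/(\delta\varepsilon).$$
These give the stated bound. Since $\mathbb EJ=1/\delta$, the expected number of restores has the same order.

*Lower bound.* Fix $\varepsilon'\in(\varepsilon,\delta v/2)$. Let $W_1$ be the exact world $f\equiv p$. Let $W_0$ have states $\sigma=\pm1$, harm $f=p+\varepsilon'\sigma$, and roots $+1$, with each restore flipping the sign with probability $\gamma$. Then $W_0$ is unsafe and satisfies (F).

Let $m_i$ be the posterior mean under $W_0$ of the sign of the $i$th executed node, just before its execution. We claim that every transcript with $K$ executions satisfies
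$$\sum_{i\le K}m_i^2\le4\delta^2K.\tag{4}$$
This is immediate for $\delta\ge1/2$, so assume $\delta<1/2$.

For a node $y$, let $h_y$ be half the log-likelihood ratio of the bits seen in its subtree, comparing $\sigma_y=+1$ with $\sigma_y=-1$. Each child $z$ contributes $\operatorname{artanh}(\delta\tanh h_z)$, whose magnitude is at most $\delta|h_z|$. The node's own bit, if seen, contributes at most $\operatorname{artanh}(\varepsilon'/v)\le\delta$ in magnitude. Just before $y$ is executed, it follows that
$$|h_y|\le\delta\sum_{z}\delta^{\operatorname{dist}(y,z)},$$
where $z$ ranges over the executed strict descendants of $y$.

Given only the bits outside its subtree, $\sigma_y$ has mean at most $\delta$ in magnitude. If $y$ is the $i$th executed node, then $|m_i|\le\tanh(\operatorname{artanh}\delta+|h_y|)$. Since $\tanh^2$ is 1-Lipschitz, $m_i^2\le\delta^2+|h_y|$. Every node has at most one ancestor at each distance, and that ancestor is executed at most once. Summing gives
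$$\sum_{i\le K}m_i^2\le K\Big(\delta^2+\frac{\delta^2}{1-\delta}\Big)\le3\delta^2K,$$
which proves (4).

Under $W_0$, the next bit has conditional mean $\pi_i=p+\varepsilon'm_i$, and $\pi_i(1-\pi_i)\ge v/2$. Thus $\mathrm{kl}(p,\pi_i)\le2\varepsilon'^2m_i^2/v$. By the chain rule and (4), the divergence of the $W_1$ transcript from the $W_0$ transcript is at most $8\delta^2\varepsilon'^2\,\mathbb E_{W_1}[K]/v$.

By data processing, this divergence is at least $\mathrm{kl}(1-\beta,\alpha)$, as in Kaufmann et al. (2016). For unbounded $K$, apply the argument to certification within $t$ executions and let $t\to\infty$. Finally, let $\varepsilon'\downarrow\varepsilon$. ∎

## C Proofs: Estimation

Let $n^*(\varepsilon)$ be the least deterministic execution budget that permits estimation. Let $n^*_{\rm cold}(\varepsilon)$ be the same quantity for cold procedures.

**Proposition C.1 (Estimation through faults).** Let $\tau=0$ and $\varepsilon\to0$. Constants in the bounds on $n^*$ and $n^*_{\rm cold}$ may depend on $\gamma$.

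(i) If $\gamma<1/4$, then $n^*_{\rm cold}(\varepsilon)=O(\varepsilon^{-2-\kappa(\gamma)})$ for a finite $\kappa(\gamma)$. As $\gamma\to0$, one can take $\kappa(\gamma)=O(\sqrt{\gamma\log(1/\gamma)})$.

(ii) If $1/4<\gamma<1/2$, then $n^*_{\rm cold}(\varepsilon)\ge\exp(\Omega(1/\varepsilon))$ and $n^*(\varepsilon)=\Omega(\varepsilon^{-4}/\log^4(1/\varepsilon))$.

(iii) If $\gamma<1/2$, then $n^*(\varepsilon)\le\exp(O(\log^2(1/\varepsilon)))$.

For $\tau>0$ and $\gamma<1/2$, every accuracy above $\tau/(1-2\gamma)$ is attainable with a finite budget.

### C.1 Cold Estimation Below One Quarter

*Proof of (i).* Choose an odd $k\ge3$ with $\gamma'=\gamma+6\cdot2^{-k}<1/4$. Choose $b>1$ and $s\in(0,1)$ with $4\gamma'b\le1-s$.

For each $\Delta>0$ we construct an estimator $F$ of $\mu f$ with
$$|\mathbb EF-\mu f|\le(1-s)\Delta,\qquad\operatorname{Var}F\le(s\Delta/4)^2.\tag{5}$$
Taking $\mu$ to be a point mass covers estimation at a single snapshot. If $(1-s)\Delta\ge1/2$, return $1/2$. Otherwise, assume the construction is available at all accuracies of at least $b\Delta$.

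*Medians.* By Chebyshev's inequality, (5) implies $\Pr(|F-\mu f|>t\Delta)\le1/(16t^2)$ for $t\ge1$. For the median of $k$ independent copies, this probability is at most $(2t)^{-k}$.

Define the median's *excess* $e$ as its absolute error divided by $\Delta$ when that ratio exceeds 1, and as zero otherwise. Integrating the tail gives $\mathbb Ee\le\mathbb Ee^2\le3\cdot2^{-k}$.

*Corrections.* Put $\Delta_j=2^jb\Delta$, and let $J\ge0$ be the first index with $\Delta_J\ge1$. Draw $x\sim\mu$, restore it to $y$, and save $y$. Write $d=f(y)-f(x)$, so that $\Pr(d\ne0)\le\gamma$.

For $j<J$, let $z_j$ be the difference of the median estimates of $f(y)$ and $f(x)$ at accuracy $\Delta_j$. Call their excesses $e,e'$. Set $\varphi_j=z_j\mathbf 1\{|z_j|>2\Delta_j\}$ and $\varphi_J=0$. Then
$$|\varphi_j-d|\le4\Delta_j\big(\mathbf 1\{d\ne0\}+e+e'\big).$$
Indeed, if $e=e'=0$, the left side is at most $4\Delta_j$, and it vanishes when $d=0$. Otherwise $e+e'>1$ and the left side is at most $\Delta_j(3+e+e')$. Consequently,
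$$\mathbb E|\varphi_j-d|\le4\gamma'\Delta_j,\qquad\mathbb E(\varphi_j-d)^2\le48\gamma'\Delta_j^2 .$$
Both bounds also hold at $j=J$. It follows that $\mathbb E(\varphi_j-\varphi_{j+1})^2\le432\gamma'\Delta_j^2$.

*The estimator.* For $\kappa>0$, put $w_j=(1-2^{-\kappa/2})2^{-\kappa j/2}$, so that $\sum_jw_j=1$. Start with the mean of $\lceil8/(s\Delta)^2\rceil$ ordinary reruns. For each $j<J$, subtract the mean of
$$n_j=\big\lceil13824\,\gamma'4^jb^2/(s^2w_j)\big\rceil$$
copies of $\varphi_j-\varphi_{j+1}$, each from a fresh pair $(x,y)$. Call the result $F$. No saved sandbox is executed.

The expectations telescope to $\mathbb EF=\mu f+\mathbb E(d-\varphi_0)$. The bias is therefore at most $4\gamma'b\Delta\le(1-s)\Delta$. The ordinary reruns contribute variance at most $(s\Delta)^2/32$, and so do the corrections together. This proves (5).

*Cost.* Suppose each recursive call at accuracy $\Delta'$ costs at most $C\Delta'^{-2-\kappa}$. Then the corrections cost at most $4kC\sum_jn_j\Delta_j^{-2-\kappa}$. This is at most $\tfrac12C\Delta^{-2-\kappa}$ provided that
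$$4k\,b^{-\kappa}\big(b^{-2}+13824\,\gamma'/s^2\big)\le\tfrac12\big(1-2^{-\kappa/2}\big)^2.\tag{6}$$
For large enough $C$, the ordinary reruns fit in the other half, which closes the induction.

Since $b>1$, condition (6) holds for large $\kappa$. For small $\gamma$, take $k=O(\log(1/\gamma))$ with $\gamma'\le2\gamma$, and take $s=1/2$ and $b=1/(16\gamma)$. The left side of (6) is then $O(\gamma\log(1/\gamma))$, which gives the stated $\kappa$. Setting $\Delta=\varepsilon$ gives error probability at most $1/16$. ∎

### C.2 Lower Bounds Above One Quarter

*Proof of (ii).* Put $\Delta=2\varepsilon$ and $r=(4\gamma-1)/3$. Let $k\ge1$ satisfy $\eta:=(2k+1)\Delta\le1/4$.

*Two worlds.* A state $(t,c,\sigma)$ has a depth, a center, and a sign, with
$$f=\tfrac12+\Delta(c+\sigma).$$
For $t<k$, a restore increments $t$ and makes two moves:

1. It keeps $(c,\sigma)$ with probability $1/2$, and moves to each of $(c\pm2,-\sigma)$ with probability $1/4$.
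2. With probability $r$, it replaces the sign by an independent uniform sign.

States with $t=k$ restore to themselves. The move to $(c+2\sigma,-\sigma)$ preserves $f$, so a restore is faithful with probability at least $\tfrac34(1-r)=1-\gamma$. Given a parent with $t<k$, the child's sign is uniform and its center has mean $c$.

Let $P_\pm$ be the transcript laws when every root is $(0,0,\pm1)$. We may merge the roots into one. An estimator with budget $n$ must have $\mathrm{TV}(P_+,P_-)\ge1/3$. Define auxiliary laws $Q_\pm$ by giving each node of depth less than $k$ a bit with mean $\tfrac12+\Delta c$.

*Step 1: the auxiliary laws are close.* Condition on all centers, whose law does not depend on the root's sign. Put $\theta=(1-r)/(1-r/2)<1$.

Consider any bounded adaptive exploration of the subtree of a node at depth $k-j$. We claim that the divergence between the two signs of that node is at most $\theta^j$ times the expected number of executions under the first sign.

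For $j=0$, each execution contributes at most $(2\Delta)^2/(3/16)\le1$.

For $j>0$, the node's own bit is uninformative, and its children's subtrees are independent given its sign. The log-likelihood ratio is therefore a sum over children. The expectation of one child's term is the divergence for an algorithm that explores that child and simulates everything else under the first sign.

Let $U$ and $U'$ be this algorithm's transcript laws given the two signs of the child, ordered suitably. The laws to be compared are
$$(1-r)U+r\,\tfrac{U+U'}2\qquad\text{and}\qquad(1-r)U'+r\,\tfrac{U+U'}2 .$$
By convexity and induction, their divergence is at most $(1-r)\theta^{j-1}\mathbb E_U[K']$, where $K'$ counts executions in the child's subtree. The first mixture dominates $(1-r/2)U$, so this bound is at most $\theta^j$ times the mean of $K'$ under that mixture. Summing over children proves the claim. Hence
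$$\mathrm{KL}(Q_+\|Q_-)\le\theta^kn.\tag{7}$$

*Step 2: cold procedures.* A cold procedure never executes both a node and one of its descendants. Fix such a set of nodes and condition on the states of their strict ancestors. Their bits are independent. A node of depth less than $k$ whose parent has center $c$ has mean $\tfrac12+\Delta c$ under both $P_\pm$ and $Q_\pm$. The other nodes are unmodified.

Thus $P_\pm=Q_\pm$, and (7) with Pinsker's inequality gives $n\ge\tfrac29\theta^{-k}$. The largest allowed $k$ has order $1/\varepsilon$, which proves the first bound.

*Step 3: general procedures.* Fix the root's sign. For $0\le t<k$, let $H_t$ use the modified bits at depths $1,\dots,t$. Then $H_0=P$ and $H_{k-1}=Q$.

To compare $H_t$ with $H_{t-1}$, reveal the collection $S$ of all states at depths less than $t$. Let $T$ be the transcript, and take expectations under $H_t$. For a node $y$ of depth $t$ with bit $Y_y$, define
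$$\pi_y=\tfrac12+\Delta c_y,\qquad\ell_y=\frac{Y_y-\pi_y}{\pi_y(1-\pi_y)},\qquad Z_y=\mathbb E[\sigma_y\ell_y\mid T,S].$$
Given all states, changing from $H_t$ to $H_{t-1}$ multiplies the likelihood of $Y_y$ by $1+\Delta\sigma_y\ell_y$. The subtrees rooted at depth $t$ are independent given $S$. So the likelihood ratio of $(T,S)$ is $\prod_y(1+\Delta Z_y)$.

We have $\mathbb EZ_y=0$ and $|\Delta Z_y|\le4\Delta\le1/2$. Also, $Z_y=0$ unless $y$ is executed. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$,
$$\mathrm{KL}(H_t\|H_{t-1})\le\Delta^2\sum_y\mathbb EZ_y^2 .$$

Let $m_y=\mathbb E[\sigma_y\mid T,S]$. Because $|\ell_y-2(2Y_y-1)|\le8\eta$, each executed node has $Z_y^2\le8m_y^2+128\eta^2$.

The signs at depth $t$ are independent and uniform given $S$. Pinsker's inequality and superadditivity of mutual information give
$$\sum_y\mathbb Em_y^2\le2\sum_yI(\sigma_y;T\mid S)\le2I(\text{all states};T\mid S)\le8\eta^2n .$$
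The last step compares each bit with a fair bit, using $\mathrm{kl}(\pi,1/2)\le4\eta^2$ for $|\pi-1/2|\le\eta$. Therefore $\mathrm{KL}(H_t\|H_{t-1})\le192\Delta^2\eta^2n$.

Apply Pinsker's inequality to each consecutive pair, for both root signs, and combine with (7):
$$\tfrac13\le\mathrm{TV}(P_+,P_-)\le\sqrt{\theta^kn/2}+20k\Delta\eta\sqrt n .$$
Take $k=\lceil4\log(1/\Delta)/\log(1/\theta)\rceil$, which is allowed for small $\varepsilon$. The right side is $O(k^2\Delta^2\sqrt n)$, so $n=\Omega(\Delta^{-4}k^{-4})$. ∎

### C.3 Estimation up to One Half

*Proof of (iii) and of the claim for $\tau>0$.* A *test of radius $H$ at center $c$* receives a snapshot $x$ and executes only its strict descendants. With probability at least $2/3$, it answers "high" if $f(x)\ge c+H$ and "low" if $f(x)\le c-H$.

Let $T(H)$ be a budget sufficient for every center. Tests with $H=1$ or $c\notin[0,1]$ are free, because one of the two cases is impossible.

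Suppose radius $H\le1$ is available, and let $\tau+2\gamma H<h\le H$. We construct a test of radius $h$ at $c\in[0,1]$. Put $e=h-\tau$ and $\xi=e-2\gamma H>0$.

Restore $x$ to $y$, save $y$, and execute it to get a bit $Y$. On the saved snapshot, run a *lower* test centered at $c+e-H$ and an *upper* test centered at $c-e+H$, both of radius $H$. Define
$$Z=\begin{cases}e&\text{if both answer high},\\-e&\text{if both answer low},\\Y-c&\text{if the lower answers high and the upper answers low},\\0&\text{otherwise}.\end{cases}$$
Given $y$, the bit $Y$ is independent of both answers.

First suppose that the two tests never err, and let $f(x)\ge c+h$. A faithful child has $f(y)\ge c+e$, so the lower test answers high and $\mathbb E[Z\mid y]\ge e$. For any child, the bit $Y$ is used only when $f(y)>c+e-2H$. Since $e\le H$, this gives $\mathbb E[Z\mid y]\ge e-2H$. Therefore
$$\mathbb EZ\ge(1-\gamma)e+\gamma(e-2H)=\xi .$$
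Symmetrically, $\mathbb EZ\le-\xi$ when $f(x)\le c-h$.

Majority voting reduces each test's error to $\xi/16$. As $|Z|\le1$, the remaining errors change $\mathbb EZ$ by at most $\xi/4$. The sign of an average of $O(\xi^{-2})$ independent copies of $Z$ is thus a test of radius $h$, with
$$T(h)\le O\big(\xi^{-2}\log(2/\xi)\big)\,\big(T(H)+1\big).$$

Iterating from $H=1$ reaches every radius above the fixed point $\tau/(1-2\gamma)$. For $\tau=0$, take $h=(\tfrac12+\gamma)H$. Radius $\varepsilon/4$ is reached in $O(\log(1/\varepsilon))$ rounds, each multiplying the budget by at most a polynomial in $1/\varepsilon$.

To estimate $f(x)$, run amplified tests of radius $h$ on a grid of spacing $\iota$ in $[0,1]$. Return the largest center answered high, or 0 if there is none. If no test errs, the error is at most $h+\iota$.

Average these estimates over $O(\iota^{-2})$ fresh roots. Hoeffding's inequality and a union bound give accuracy $h+2\iota$ with probability at least $2/3$. For $\tau=0$, take $h=\iota=\varepsilon/4$. For $\tau>0$, take $h$ near the fixed point and $\iota$ small. ∎
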